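\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ein}{E_{=}}
\newcommand{\Eout}{E_{\neq}}
\newcommand{\half}{\tfrac12}

\begin{document}
\title{Active Clustering Through Pairwise Observations:\\ Optimality up to an Additive Constant in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many noisy same-cluster queries are needed to partition $M$ items with error probability at most $\delta$, when the number of clusters $K$ and the two noise parameters are unknown. Teo, Karthik, Vinayak and Tan proved an asymptotic lower bound $T^*\ln(1/\delta)$ and asked for a computationally efficient rule that attains it. We give a polynomial-time algorithm that attains it on every instance, and we also determine the next term. For every clustering and almost every value of the noise parameters, the algorithm makes at most $T^*\ln(1/\delta)+\kappa\ln\ln(1/\delta)+O(1)$ queries in expectation. A new lower bound shows that, on average over the noise parameters, only the $O(1)$ term can be improved. Both $T^*$ and $\kappa$ come from a convex program in two variables. On an explicit range of instances $\kappa=0$, so the excess over the original lower bound is bounded. On others $\kappa>0$, and that bound is not tight to second order.
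\end{abstract}

\section{Introduction}

In tasks such as record linkage, the only reliable way to learn whether two items belong together is to ask someone, and the answer may be wrong. Mazumdar and Saha \cite{MS} modelled this as clustering with a noisy oracle. We consider the version in which a pair may be queried repeatedly \cite{CVH,TKVT}. The answer is $1$ with probability $p>1/2$ if the two items share a cluster, and with probability $q<1/2$ otherwise. The learner does not know $p$, $q$ or the number of clusters, and must return the exact clustering with probability at least $1-\delta$.

Teo, Karthik, Vinayak and Tan \cite{TKVT} treated this as a pure exploration problem. They showed that an instance $C$ requires $(1-o(1))D^*(C)^{-1}\ln(1/\delta)$ queries, where $D^*(C)$ is the value of a sup-inf problem over all alternative clusterings. They gave two procedures. The guarantee of the first approaches the lower bound as two tuning parameters vanish, but they found its stopping statistic computationally infeasible. The second, $\mathrm{A}^3\mathrm{CNP}$, uses a simpler statistic and loses an instance-dependent factor. They left open the design of an efficient rule that is fully optimal.

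{\bf Contributions.} We answer this question and go on to determine the sample complexity up to an additive constant. Write $T^*=D^*(C)^{-1}$ and $L=\ln(1/\delta)$.
\begin{itemize}
\item We reduce $T^*$ to a convex program in two variables. It depends on the clustering only through $K$ and the number of non-singleton items (Theorem~\ref{thm:formula}).
\item We strengthen the lower bound to $T^*L+\kappa\ln L-O(1)$, on average over $(p,q)$, with an explicit $\kappa\in[0,T^*]$ (Theorem~\ref{thm:lower}).
\item We give a polynomial-time algorithm, with no tuning parameters, that is asymptotically optimal on every instance. For fixed $0<q<1/2<p<1$ and $\epsilon>0$, it makes at most $(1+\epsilon)T^*L+O(MK\ln M)$ expected queries, uniformly in $M$, the clustering and $\delta$ (Theorem~\ref{thm:first}).
\item For all $(p,q)$ outside finitely many points and curves, the same algorithm makes at most $T^*L+\kappa\ln L+O(1)$ expected queries (Theorem~\ref{thm:second}).
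\end{itemize}

{\bf Related Works.} The closest work is \cite{TKVT}. We use its observation that the hardest alternatives split one cluster or merge two. Chen, Vinayak and Hassibi \cite{CVH} gave an efficient algorithm that assigns items to clusters using anytime confidence bounds. A variant of it produces our initial guess. First-order optimal procedures are known for general identification problems \cite{GK,DK,DVB}, but they optimize over the set of alternatives, which here contains super-exponentially many clusterings. What is new in Theorem~\ref{thm:first} is therefore the running time and the dependence on $M$. Chandran, Reddy and Bhashyam \cite{CRB} study efficiency in a different model, where individual items are sampled.

Several of our tools come from sequential analysis. Estimating the instance before committing to a design goes back to Kiefer and Sacks \cite{KS}. Keener \cite{Keener} and Lalley and Lorden \cite{LL} obtained second-order efficient designs for finitely many states of nature by steering a vector of log-likelihood ratios, and our balancing step follows that idea. When sampling cannot be steered, a term of order $\sqrt L$ can appear instead \cite{LS}. A cost of $\half\ln L$ for an unknown parameter is familiar from mixture tests \cite{Pollak} and universal coding \cite{Rissanen}, and our lower bound adapts Rissanen's volume argument. In the present problem some or all of this cost can be avoided, and we determine how much.

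\section{Problem Setup and Preliminaries}

Throughout, $M\ge4$ and $I$ is the set of pairs of distinct items. Let $\Theta=(\half,1]\times[0,\half)$, with interior $\Theta^\circ$ and closure $\bar\Theta$. An \emph{instance} $C=(\G,\theta)$ consists of a partition $\G$ of the items into $K$ clusters and a parameter $\theta=(p,q)\in\Theta$. A query to $e\in I$ returns an independent Bernoulli variable with mean $C_e$. This mean is $p$ if $e$ lies within a cluster and $q$ otherwise.

An algorithm queries adaptively, stops at a time $\tau_\delta$, and outputs a partition. It is \emph{$\delta$-correct} if, on every instance, it stops with a wrong output with probability at most $\delta$. Let $d$ be the binary Kullback--Leibler divergence, and define
\begin{equation}\label{eq:Dstar}
\frac1{T^*}=D^*(C)=\sup_{\lambda}\ \inf_{C'=(\G',\theta'):\ \G'\ne\G}\ \sum_{e\in I}\lambda_e\,d(C_e,C'_e),
\end{equation}
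where $\lambda$ ranges over distributions on $I$. By \cite[Theorem~1]{TKVT}, every $\delta$-correct algorithm with $\delta\le1/2$ satisfies
\begin{equation}\label{eq:old}
\E_C[\tau_\delta]\ge T^*d(\delta,1-\delta)\ge T^*(L-\ln2.4).
\end{equation}

{\bf Certificate graph:} Let $m$ be the number of items in clusters of size at least two, and put
\[
a=m/2,\qquad b=\binom K2 .
\]
Each of $a,b$ is either $0$ or at least $1$, and $\max\{a,b\}>1$ because $M\ge4$. Let $\Ein$ consist of a cycle through each non-singleton cluster, where a cluster of size two contributes two parallel edges. Let $\Eout$ consist of one edge between each two clusters. Then $|\Ein|=m$ and $|\Eout|=b$. We call $\Ein$ and $\Eout$ the two \emph{classes} of $E=\Ein\cup\Eout$.

A set $J\subseteq E$ is \emph{admissible} if $J\neq\emptyset$ and $|J\cap\Ein|\ne1$. The edges on which $\G$ and another partition $\G'$ disagree form an admissible set. Indeed, if $\G'$ breaks a cluster, it cuts that cluster's cycle at least twice. Otherwise $\G'$ cuts no cycle and merges some clusters. The minimal admissible sets are the \emph{split sets} (two edges of $\Ein$) and the \emph{merge sets} (one edge of $\Eout$). For $\theta'=(p',q')$, let $\mu_e(J,\theta')$ equal $p'$ if $e\in\Ein\triangle J$ and $q'$ otherwise.

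{\bf Notation:} For a vector $(X_e)_{e\in E}$, we write $X_=$ and $X_{\ne}$ for its sums over the two classes. Terms that refer to an empty class are omitted. We put $g(\mu,z)=\ln\frac{\mu(1-z)}{z(1-\mu)}=\partial_\mu d(\mu,z)$. We use Pinsker's inequality $d(\mu,z)\ge2(\mu-z)^2$ and the maximal form of Hoeffding's inequality for Bernoulli sample means,
\begin{equation}\label{eq:hoef}
\Pr\Big(\sup_{n\ge n_0}|\hat\mu_n-\mu|\ge\eta\Big)\le2e^{-2n_0\eta^2}.
\end{equation}

\section{Lower Bound}\label{sec:lower}

We begin by evaluating \eqref{eq:Dstar}. For $x,y\ge0$, let
\[
F(x,y)=\inf_{0<z\le1/2}\{x\,d(p,z)+by\,d(q,z)\},\qquad
G(x,y)=\inf_{1/2\le z<1}\{ax\,d(p,z)+y\,d(q,z)\}.
\]

\begin{theorem}\label{thm:formula}
For every instance,
\begin{equation}\label{eq:prog}
T^*=\min\{ax+by:\ x,y\ge0,\ F(x,y)\ge1,\ G(x,y)\ge1\}.
\end{equation}
If $(x,y)$ is a minimizer, then the allocation proportional to $w_e=x/2$ on $\Ein$ and $w_e=y$ on $\Eout$ attains the supremum in \eqref{eq:Dstar}.
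\end{theorem}
The proof is in Appendix~\ref{app:formula}.

\begin{remark}
The point $(1/d(p,\half),1/d(q,\half))$ is feasible. Every feasible point has $x\ge1/d(p,q)$ and $y\ge1/d(q,p)$. Hence
\begin{equation}\label{eq:order}
\frac a{d(p,q)}+\frac b{d(q,p)}\le T^*\le\frac a{d(p,\half)}+\frac b{d(q,\half)},\qquad
w_e\ge\omega(\theta):=\frac1{2+2d(p,q)+2d(q,p)}.
\end{equation}
So $T^*$ has order $M+K^2$ for fixed $\theta\in\Theta^\circ$. For $K$ clusters of size two the order is $K^2$, which sharpens the bound linear in $K$ displayed in \cite[Remark~1]{TKVT}.
\end{remark}

From now on, if $ab>0$, then $(x,y)$ is the minimizer of \eqref{eq:prog} with the smallest $x$, and $F,G$ denote the values there. The two infima are attained at
\begin{equation}\label{eq:rs}
r=\min\Big\{\frac12,\frac{xp+byq}{x+by}\Big\},\qquad s=\max\Big\{\frac12,\frac{axp+yq}{ax+y}\Big\}.
\end{equation}
If $ab=0$, that is $K\in\{1,M\}$, we take the minimizer $x=1/d(p,\half)$, $y=1/d(q,\half)$ and set $r=s=\half$. In all cases let $(\alpha,\beta)$ solve
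\begin{equation}\label{eq:kkt}
\alpha\,d(p,r)+\beta a\,d(p,s)=a,\qquad \alpha b\,d(q,r)+\beta\,d(q,s)=b.
\end{equation}
By Lemma~\ref{lem:kkt} below, the solution is unique and nonnegative, and $\alpha+\beta=T^*$. The second-order coefficient is
\begin{equation}\label{eq:kappa}
\kappa=\frac{\alpha\nu_1+\beta\nu_2}2,\qquad
\nu_1=\one\{a=1\}+\one\{r=\half\},\qquad \nu_2=\one\{b=1\}+\one\{s=\half\},
\end{equation}
except that $\nu_1=\nu_2=0$ when $ab=0$.

To interpret \eqref{eq:kappa}, note that the hardest split alternative has parameters $(p,r)$. It retains no trace of $p$ if $a=1$, since no within-cluster pair survives the split. It retains no trace of $q$ if $r=\half$. Thus $\nu_1$ is the dimension of the set of parameters that share one hardest split alternative, and these parameters must share one error budget $\delta$. The number $\nu_2$ plays the same role for merges.

When $ab>0$, we call $\theta\in\Theta^\circ$ \emph{regular} for $\G$ if it has a neighbourhood on which
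\begin{enumerate}
\item $x$ and $y$ are twice continuously differentiable functions of $\theta$;
\item each of the statements $F=1$, $G=1$, $r=\half$, $s=\half$ holds everywhere or nowhere;
\item $\partial_qr\ne0$ if $F=1$ and $r<\half$, and $\partial_ps\ne0$ if $G=1$ and $s>\half$.
\end{enumerate}
When $ab=0$, we call every $\theta\in\Theta^\circ$ regular.

\begin{proposition}\label{prop:regular}
For every $\G$, the parameters that are not regular lie in a finite union of points and $C^2$ curves. In particular, they have Lebesgue measure zero.
\end{proposition}
The proof is in Appendix~\ref{app:regular}.

\begin{theorem}\label{thm:lower}
Fix $\G$ and a compact set $U$ of regular parameters. There is a constant $c$ such that, for all $\delta\le1/e$, every $\delta$-correct algorithm satisfies
\[
\int_U\Big(T^*(\theta)L+\kappa(\theta)\ln L-\E_{(\G,\theta)}[\tau_\delta]\Big)_+\,\mathrm d\theta\le c.
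\]
Consequently, for any $\delta$-correct algorithms and along any sequence $\delta\to0$,
\[
\limsup\big(\E_{(\G,\theta)}[\tau_\delta]-T^*L-\kappa\ln L\big)>-\infty\qquad\text{for almost every }\theta\in\Theta.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Both $\kappa=0$ and $\kappa>0$ occur on open sets of parameters.

\begin{proposition}\label{prop:kappa}
(i) If $a,b>1$ and $1/b<d(p,\half)/d(q,\half)<a$, then $\kappa=0$. (ii) If $K=2$ and $p$ is fixed, then $\kappa=T^*/2$ for all $q$ close enough to $\half$.
\end{proposition}
The proof is in Appendix~\ref{app:kappa}.

\section{Achieving the Lower Bound up to an Additive Constant}\label{sec:upper}

The algorithm runs in epochs $j=1,2,\dots$, each of which uses fresh data. In epoch $j$ we set
\[
h=h_j=2^{j+3}\ln M,\qquad \Lambda=L+h.
\]
An epoch guesses a clustering cheaply and then tries to certify the guess using only its certificate graph. Within an epoch, $E$, $a$ and $b$ refer to the guess.

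\subsection{Certificate-Based Sampling Rule}

A sequence of answers to one pair \emph{signals ``same''} at time $n$ if its first $n$ terms sum to at least $n/2+\sqrt{n(h+2\ln(2n))/2}$. It \emph{signals ``different''} if they sum to at most $n/2$ minus the same amount.

Let $N_e$ and $S_e$ be the number and the sum of the answers obtained for $e\in E$ since the guess was made. Let $\Gamma$ be the set of points of $\Theta$ whose coordinates are multiples of $1/(4\lceil M\sqrt\Lambda\rceil)$, restricted to $p=3/4$ if $a=0$ and to $q=1/4$ if $b=0$. The \emph{current estimate} is a point of $\Gamma$ nearest to $(S_=/N_=,\,S_{\ne}/N_{\ne})$. A \emph{round} queries each edge of $E$ once.

\medskip\noindent{\bf Algorithm 1 (one epoch).}
\begin{enumerate}
\item \emph{Guess.} Take the items in turn. Compare the item with one representative of each existing cluster, querying each pair until its first signal. Put the item in the first cluster that signals ``same'', or in a new cluster if none does.
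\item \emph{Screen.} Run $\lceil\sqrt\Lambda\rceil$ rounds. Abandon the epoch as soon as an edge gives a signal that contradicts the guess.
\item \emph{Estimate.} Query one edge of each nonempty class $\lceil|E|\sqrt\Lambda\rceil$ times, and call the current estimate $\bar\theta$. Run $\lfloor\Lambda\omega(\bar\theta)/2\rfloor$ more rounds, and call the current estimate $\tilde\theta$. Abandon the epoch if $T^*(\tilde\theta)>|E|\Lambda$. Otherwise put $w=w(\tilde\theta)$.
\item \emph{Balance.} Let $R_e=\Lambda w_e+\bar\Delta_e-N_e$, where $\bar\Delta_e$ is the correction $\Delta_e$ defined below, truncated to $[-\Lambda^{3/4}w_e,\Lambda^{3/4}w_e]$. While $\max_eR_e>0$, query an edge with the largest $R_e$ and update $R$.
\item \emph{Test.} For $k=1,\dots,\lfloor\Lambda\rfloor$, query each edge until it has been queried $\lceil kw_e\rceil$ times in this step, and evaluate the statistic $Z$ in \eqref{eq:Z}. If $Z\ge\Lambda$, stop and output the guess. If this never happens, abandon the epoch.
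\end{enumerate}

The correction cancels the fluctuations, of order $\sqrt\Lambda$, in the log-likelihood ratios against the hardest alternatives. In its definition $p,q,r,s,\nu_1,\nu_2$ are evaluated at $\tilde\theta$, and $X_e=S_e-N_e\mu_e(\emptyset,\tilde\theta)$. If $\tilde\theta\notin\Theta^\circ$ we set $\Delta=0$. Otherwise
\begin{equation}\label{eq:Delta}
\Delta_e=\frac u2-X_e\frac{g(p,r)}{d(p,r)}\quad(e\in\Ein),\qquad
\Delta_e=v-X_e\frac{g(q,s)}{d(q,s)}\quad(e\in\Eout),
\end{equation}
where $u$ and $v$ are determined by
\begin{equation}\label{eq:uv}
\begin{aligned}
u\,d(p,r)+\Delta_{\ne}\,d(q,r)+X_{\ne}\,g(q,r)&=\tfrac{\nu_1}2\ln\Lambda,\\
v\,d(q,s)+\Delta_{=}\,d(p,s)+X_{=}\,g(p,s)&=\tfrac{\nu_2}2\ln\Lambda.
\end{aligned}
\end{equation}
This linear system in $(u,v)$ has the same determinant as \eqref{eq:kkt}, which is positive by Lemma~\ref{lem:kkt}.

\subsection{Stopping Rule Based on Alternative-Dependent Mixtures}

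A uniform mixture over $\Gamma$ would add about $\ln\Lambda$ to the threshold. We avoid this by using a different mixture against each alternative parameter $\theta'$. It favours the grid points whose hardest alternative lies near $\theta'$.

For $\vartheta=(p,q)\in\Gamma$ and $1\le k\le\lceil\sqrt\Lambda\rceil$, define the closed boxes
\begin{align*}
B_{1,k}(\vartheta)&=\{\theta':\ |q'-r(\vartheta)|\le k/\sqrt\Lambda,\ \text{ and }|p'-p|\le k/\sqrt\Lambda\text{ unless }a=1\},\\
B_{2,k}(\vartheta)&=\{\theta':\ |p'-s(\vartheta)|\le k/\sqrt\Lambda,\ \text{ and }|q'-q|\le k/\sqrt\Lambda\text{ unless }b=1\}.
\end{align*}
Cut $\Theta$ into $k^2$ congruent squares, called \emph{$k$-blocks}. Let $n_{i,k}(\vartheta)\ge1$ count the $\vartheta'\in\Gamma$ in the $k$-block of $\vartheta$ for which $B_{i,k}(\vartheta')$ meets $B_{i,k}(\vartheta)$. Set
\[
\pi_\vartheta(\theta')=\sum_{i=1}^2\sum_{k=1}^{\lceil\sqrt\Lambda\rceil}\frac{\one\{\theta'\in B_{i,k}(\vartheta)\}}{4k^4\,n_{i,k}(\vartheta)},\qquad
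\Lik(J,\theta')=\prod_{e\in E}\mu_e(J,\theta')^{S_e}\big(1-\mu_e(J,\theta')\big)^{N_e-S_e}.
\]
The stopping statistic is
\begin{equation}\label{eq:Z}
Z=\inf_{J\text{ admissible},\ \theta'\in\Theta^\circ}\Big\{\ln\frac{\Lik(\emptyset,\tilde\theta)}{\Lik(J,\theta')}+\ln\pi_{\tilde\theta}(\theta')\Big\}.
\end{equation}

In measuring running time, we count as one operation an arithmetic operation or comparison of reals, an evaluation of an elementary function, or a solution of the two-variable convex program \eqref{eq:prog}. The size of that program does not depend on $M$.

\begin{proposition}\label{prop:correct}
Algorithm 1 is $\delta$-correct. Steps 1 and 2 take $O(1)$ operations per query, and Steps 3--5 take $O(M^7\Lambda^2)$ operations per epoch.
\end{proposition}
The proof is in Appendix~\ref{app:correct}.

\subsection{Sample Complexity}

\begin{theorem}\label{thm:first}
For every $\theta\in\Theta^\circ$ and $\epsilon>0$ there is $c=c(\theta,\epsilon)$ such that, for all $M\ge4$, all $\G$ and all $\delta\in(0,1)$, Algorithm 1 satisfies
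\[
\E_C[\tau_\delta]\le(1+\epsilon)\,T^*\ln(1/\delta)+c\,MK\ln M
\]
and uses at most $cM^7(L+\ln M)^2$ operations in expectation. If $p=1$ or $q=0$, the same holds with $c$ depending also on $M$. In particular, by \eqref{eq:old},
\[
\lim_{\delta\to0}\frac{\E_C[\tau_\delta]}{\ln(1/\delta)}=D^*(C)^{-1}\qquad\text{for every instance }C.
\]
\end{theorem}
The proof is in Appendix~\ref{app:first}. Our main result is that the algorithm also matches Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:second}
For every $\G$ and every regular $\theta$, Algorithm 1 satisfies
\[
\E_C[\tau_\delta]\le T^*\ln(1/\delta)+\kappa\ln\ln(1/\delta)+O(1)\qquad\text{as }\delta\to0,
\]
where the $O(1)$ term depends on the instance.
\end{theorem}
The proof is in Appendix~\ref{app:second}. At a regular instance with $\kappa=0$ no averaging is needed in the comparison: by \eqref{eq:old}, Algorithm 1 is within a constant of every $\delta$-correct algorithm, including one designed for that instance.

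\subsection{On the Gap to $\mathrm{A}^3\mathrm{CNP}$}

The guarantee for $\mathrm{A}^3\mathrm{CNP}$ in \cite{TKVT} has leading constant $\widetilde D^*_\epsilon(\sigma;C)^{-1}$. By its definition,
\[
\widetilde D^*_\epsilon(\sigma;C)\le\binom M2^{-1}\inf_{C':\,\G'\ne\G}\ \sum_{e\in I}d(C_e,C'_e).
\]
Take $\theta\in\Theta^\circ$ and two clusters, of sizes $2$ and $M-2$. Splitting the small cluster shows that this leading constant is at least $\binom M2/d(p,q)$, whereas $T^*=O(M)$ by \eqref{eq:order}. On these instances Theorem~\ref{thm:first} improves the guarantee by a factor of order at least $M$.

\section{Conclusion and Future Research}

Active clustering admits a polynomial-time algorithm that is first-order optimal on every instance. Its expected cost is at most $T^*\ln(1/\delta)+\kappa\ln\ln(1/\delta)+O(1)$ for almost all noise parameters, and neither coefficient can be lowered on a set of positive measure.

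We have not determined the second-order term on the exceptional curves of Proposition~\ref{prop:regular}, or the best dependence of the $O(1)$ term on $M$. Our constants and our running-time exponent were chosen to keep the proofs short, and we have not evaluated the algorithm numerically. It would also be interesting to know whether the dimension count in \eqref{eq:kappa} gives the second-order term in other pure exploration problems.

\appendices

\section{Proofs of Results in Section~\ref{sec:lower}}

The substitution $(p,q,a,b,x,y,r,s)\mapsto(1-q,1-p,b,a,y,x,1-s,1-r)$ exchanges splits with merges and $F$ with $G$. We use it to omit symmetric cases.

\subsection{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

Let $T$ be the value of the program \eqref{eq:prog}. The functions $F$ and $G$ are concave and upper semicontinuous, so a minimizer exists. Since $F(0,y)=G(x,0)=0$, we have $x,y>0$, and hence $q<r\le\half\le s<p$.

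\begin{lemma}\label{lem:kkt}
We have $d(p,r)d(q,s)>ab\,d(p,s)d(q,r)$. The solution of \eqref{eq:kkt} satisfies $\alpha,\beta\ge0$, $\alpha(F-1)=\beta(G-1)=0$ and $\alpha+\beta=T$.
\end{lemma}
\begin{proof}
If $ab=0$, this is immediate, with $\alpha=ax$ and $\beta=by$. Let $ab>0$. By strict convexity of $d$ in its second argument,
\[
\phi(z)=\frac{d(p,z)/(p-z)}{d(q,z)/(z-q)}
\]
is strictly decreasing on $(q,p)$. By \eqref{eq:rs}, $x(p-r)\ge by(r-q)$ and $ax(p-s)\le y(s-q)$. Therefore
\[
\frac{x\,d(p,r)}{by\,d(q,r)}\ge\phi(r)\ge\phi(s)\ge\frac{ax\,d(p,s)}{y\,d(q,s)}.
\]
Equality throughout would force $r=s$ and then $ab=1$, which is excluded. This proves the first claim.

By Danskin's theorem, $\nabla F=(d(p,r),b\,d(q,r))$ and $\nabla G=(a\,d(p,s),d(q,s))$. The program is convex and strictly feasible, and \eqref{eq:kkt} is its stationarity condition. So $\alpha,\beta$ are its Lagrange multipliers, which gives nonnegativity and complementary slackness. Multiplying the equations \eqref{eq:kkt} by $x$ and $y$ and adding gives $T=\alpha F+\beta G=\alpha+\beta$.
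\end{proof}

Define $H(J,\theta')=\sum_{e\in E}w_e\,d\big(\mu_e(\emptyset,\theta),\mu_e(J,\theta')\big)$. The next lemma is the split-or-merge reduction of \cite[Theorem~2]{TKVT}, in the strict form that we need.

\begin{lemma}\label{lem:H}
For admissible $J$ and $\theta'\in\bar\Theta$ we have $H(J,\theta')\ge1$. The inequality is strict if $J$ is not minimal.
\end{lemma}
\begin{proof}
For a split set,
\begin{equation}\label{eq:Hsplit}
H(J,\theta')=x\,d(p,q')+by\,d(q,q')+(a-1)x\,d(p,p')\ge F\ge1.
\end{equation}
Likewise $H\ge G\ge1$ for a merge set. Now let $J$ be non-minimal. Replacing $p'$ by $\min\{p',p\}$ and $q'$ by $\max\{q',q\}$ increases no term of $H$. So we may assume that $q\le q'\le p'\le p$ and that $H$ is finite. If $q'<p'$, then $d(p,q')>d(p,p')$ and $d(q,p')>d(q,q')$. Shrinking $J$ to a minimal admissible set then strictly decreases $H$. If $q'=p'=\half$, then $H=ax\,d(p,\half)+by\,d(q,\half)$. This exceeds $F$ if $a>1$ and exceeds $G$ if $b>1$.
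\end{proof}

Since $\sum_ew_e=T$, Lemma~\ref{lem:H} shows that the allocation $w/T$, with parallel edges combined, has value at least $1/T$ in \eqref{eq:Dstar}.

For the converse we use two families of alternatives. For each of the $m$ non-singleton items $i$, let $C^i$ detach $i$ from its cluster and have parameters $(p,r)$. For each of the $b$ pairs of clusters $k<l$, let $C^{kl}$ merge them and have parameters $(s,q)$. These are alternatives, or limits of alternatives if $r$ or $s$ equals $\half$. For every $e\in I$,
\begin{equation}\label{eq:dual}
\frac\alpha m\sum_i d(C_e,C^i_e)+\frac\beta b\sum_{k<l}d(C_e,C^{kl}_e)=1.
\end{equation}
Indeed, the left side is $\alpha d(p,r)/a+\beta d(p,s)$ for a pair within a cluster and $\alpha d(q,r)+\beta d(q,s)/b$ for any other pair. Both equal $1$ by \eqref{eq:kkt}. The coefficients in \eqref{eq:dual} sum to $T$. Averaging over $e\sim\lambda$ therefore shows that every $\lambda$ has value at most $1/T$. \qed

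\subsection{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

Let $ab>0$. The real field with the exponential function is o-minimal \cite{Wilkie}, so $C^2$ cell decomposition holds in it \cite{vdDM}. That is, given finitely many subsets of $\Theta^\circ$ and functions on $\Theta^\circ$ that are first-order definable from $+,\times,<,\exp$ and real constants, there is a finite partition of $\Theta^\circ$ into points, $C^2$ curves and open cells such that each given set is a union of parts and each function is $C^2$ on each part.

Apply this to $x,y,r,s$ and the four sets in condition 2. Then refine the partition by the definable sets $\{\partial_qr=0\}$ and $\{\partial_ps=0\}$. By symmetry, it remains to exclude an open cell on which $F=1$, $r<\half$ and $\partial_qr=0$. Such a cell contains a segment on which $p$ and $r$ are constant while $q$ varies.

If $G>1$ on the cell, then $\beta=0$, and \eqref{eq:kkt} gives $d(q,r)=d(p,r)/a$. This cannot hold on an interval of values of $q$.

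So $F=G=1$. Put $\rho=x/(by)=(r-q)/(p-r)$. Then on the segment
\begin{equation}\label{eq:analytic}
b\rho\,d(p,r)+b\,d(q,r)=ab\rho\,d(p,s)+d(q,s),
\end{equation}
where either $s=\half$ throughout or $s=(ab\rho p+q)/(ab\rho+1)$ throughout. With these expressions for $\rho$ and $s$, both sides are analytic in $q\in(0,r)$. Hence \eqref{eq:analytic} holds on that whole interval. Let $q\uparrow r$, so that $\rho\to0$.

If $s=\half$, we obtain $0=d(r,\half)$, which is false. In the other case $s\to r$, and both $d(q,r)$ and $d(q,s)$ are $O(\rho^2)$. Dividing by $\rho$ gives $a=1$, so $b>1$. On the cell, $s$ is then the unconstrained minimizer in $G$, and
\[
G\le x\,d(p,r)+y\,d(q,r)<F,
\]
a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

If $ab=0$, the bound follows from \eqref{eq:old}, so let $ab>0$. By compactness we may take $U$ to be a closed square on which conditions 1--3 hold. Constants depend only on $\G$ and $U$. Parameters with $\E_C[\tau_\delta]=\infty$ contribute nothing, and we ignore them.

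Let $\mathcal K(C')=\sum_{e\in I}\E_C[N_e]\,d(C_e,C'_e)$, where $N_e$ here counts all queries to $e$. By \eqref{eq:dual},
\[
\E_C[\tau_\delta]=\frac\alpha m\sum_i\mathcal K(C^i)+\frac\beta b\sum_{k<l}\mathcal K(C^{kl}).
\]
Since $\alpha$ and $\beta$ are bounded on $U$, it suffices by symmetry to show that, for each $i$,
\begin{equation}\label{eq:goal}
\int_U\Big(L+\frac{\nu_1}2\ln L-\mathcal K(C^i)\Big)_+\mathrm d\theta\le c.
\end{equation}

\emph{A correct algorithm learns $\theta$.} Let $e^{c_1}$ be the maximum of $p/q$ and $(1-q)/(1-p)$ over $U$, and let $n=\lceil L/(2c_1)\rceil$. Compare $C$ with the instance that detaches item $i$ and keeps $\theta$. Only within-cluster queries affect their likelihood ratio, each by a factor of at most $e^{c_1}$. So under $C$, the probability of outputting $\G$ after fewer than $n$ such queries is at most $e^{c_1(n-1)}\delta\le\sqrt\delta$. Merging two clusters gives the same bound for between-cluster queries.

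Let $A$ be the event that the algorithm outputs $\G$ after at least $n$ queries of each kind. Then $\Pr_C(A)\ge1-3\sqrt\delta$. On $A$, let $\hat\theta$ consist of the means of the first $n$ answers of each kind. Answers of one kind are i.i.d.\ under $C$, so $\E_C[\|\hat\theta-\theta\|^2;A]\le1/(2n)$.

\emph{Coordinates.} Use the coordinates $(p,r)$ on $U$ if $r<\half$, and $(p,q)$ if $r=\half$. By condition 3, this change of variables is injective, and its Jacobian is bounded above and away from zero. Let $\zeta\in\mathbb R^{\nu_1}$ contain the coordinate $p$ if $a=1$ and the coordinate $q$ if $r=\half$. Let $\xi$ contain the remaining coordinates, and let $\hat\zeta$ be the part of $\hat\theta$ that corresponds to $\zeta$.

The law $Q_\xi$ of the experiment under $C^i$ depends only on $\xi$, and $Q_\xi(A)\le\delta$. The last bound also holds for $r=\half$, because the probability of outputting $\G$ by any fixed time is continuous in the parameters.

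\emph{Change of measure.} Put
\[
V=\delta^{-1}L^{\nu_1/2}\exp\big(-L\|\hat\zeta-\zeta\|^2\big)\one_A.
\]
Let $\ell$ be the log-likelihood ratio of $C$ to $C^i$ at time $\tau_\delta$. Wald's identity gives $\E_C[\ell]=\mathcal K(C^i)$. By Jensen's inequality,
\[
\E_C[\ln(1+V)]-\mathcal K(C^i)\le\ln\E_C[(1+V)e^{-\ell}]\le\ln(1+\E_{Q_\xi}[V])\le\E_{Q_\xi}[V].
\]
On the other hand,
\[
\E_C[\ln(1+V)]\ge(1-3\sqrt\delta)\Big(L+\frac{\nu_1}2\ln L\Big)-\frac L{2n}\ge L+\frac{\nu_1}2\ln L-c.
\]
So the integrand in \eqref{eq:goal} is at most $c+\E_{Q_\xi}[V]$. For fixed $\xi$, the Gaussian integral gives $\int\E_{Q_\xi}[V]\,\mathrm d\zeta\le4Q_\xi(A)/\delta\le4$. Integrating over $\xi$ proves \eqref{eq:goal}.

The second assertion follows from Fatou's lemma and Proposition~\ref{prop:regular}, since the regular parameters form an open set. \qed

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

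(i) Suppose $r=\half$. The hypothesis gives $d(p,r)/a<d(q,r)$, and Lemma~\ref{lem:kkt} then gives $d(p,s)<d(q,s)/b$. Hence $\alpha d(p,r)/a+\beta d(p,s)<\alpha d(q,r)+\beta d(q,s)/b$. But both sides equal $1$ by \eqref{eq:kkt}. So $r<\half$, and symmetrically $s>\half$.

(ii) Here $b=1<a$. By Pinsker's inequality, the point with both coordinates $(p-q)^{-2}$ is feasible. So $y$ stays bounded as $q\uparrow\half$, while $x\ge1/d(p,q)$. By \eqref{eq:rs}, eventually $r=\half<s$. Then $\nu_1=\nu_2=1$ and $\kappa=(\alpha+\beta)/2$. \qed

\section{Proofs of Results in Section~\ref{sec:upper}}

\subsection{Proof of Proposition~\ref{prop:correct}}\label{app:correct}

\emph{Correctness.} Fix $\theta'$, $i$, $k$ and a $k$-block. If $n$ grid points $\vartheta$ of the block satisfy $\theta'\in B_{i,k}(\vartheta)$, then each of them has $n_{i,k}(\vartheta)\ge n$. Hence
\[
\sum_{\vartheta\in\Gamma}\pi_\vartheta(\theta')\le2\sum_{k\ge1}\frac{k^2}{4k^4}\le1.
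\]
Condition on a wrong guess. Let $J$ be the admissible set on which it disagrees with the truth, and let $\theta$ be the true parameter. Then
\[
W=\sum_{\vartheta\in\Gamma}\pi_\vartheta(\theta)\frac{\Lik(\emptyset,\vartheta)}{\Lik(J,\theta)}
\]
is a nonnegative supermartingale with initial value at most $1$.

If $Z\ge\Lambda$, the term $\vartheta=\tilde\theta$ alone gives $W\ge e^\Lambda$. This also holds when $\theta\notin\Theta^\circ$, because $\Lik$ is continuous and, the boxes being closed, $\pi_{\tilde\theta}(\theta)\ge\pi_{\tilde\theta}(\theta')$ for all $\theta'$ near $\theta$. By Ville's inequality, $W$ ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}=\delta e^{-h_j}$. These probabilities sum to at most $\delta$.

\emph{Running time.} The claim for Steps 1 and 2 is clear. The grid has $O(M^2\Lambda)$ points, so all the numbers $n_{i,k}(\tilde\theta)$ are found in $O(M^2\Lambda^{3/2})$ operations. By \eqref{eq:worst} below there are $O(|E|\Lambda^2)$ queries, and each costs $O(|E|)$ operations.

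It remains to evaluate $Z$. For $\theta'\in\Theta^\circ$, put $t=\ln\frac{1-q'}{1-p'}\big/\ln\frac{p'}{q'}$. Then
\[
\ln\frac{\Lik(\emptyset,\theta')}{\Lik(J,\theta')}=\ln\frac{p'}{q'}\sum_{e\in J}f_e(t),\qquad f_e(t)=\pm\big(S_e-t(N_e-S_e)\big),
\]
with the plus sign on $\Ein$ and the minus sign on $\Eout$. Some admissible $J$ that minimizes this sum has the following form. Its part in $\Ein$ is empty, or consists of the two edges with smallest $f_e$ together with all edges having $f_e<0$. Its part in $\Eout$ is empty, or consists of the edge with smallest $f_e$ together with all edges having $f_e<0$.

The signs and the order of the affine functions $f_e$ change at only $O(|E|^2)$ values of $t$. So we can list, in $O(|E|^3\ln|E|)$ operations, $O(|E|^2)$ sets that include an optimal $J$ for every $\theta'$.

The lines through the sides of the boxes $B_{i,k}(\tilde\theta)$ cut $\Theta^\circ$ into $O(\Lambda)$ open rectangles on which $\pi_{\tilde\theta}$ is constant. The lines themselves can be ignored, because the boxes are closed. For each listed $J$ and each rectangle, the supremum of $\Lik(J,\cdot)$ is found by clipping two pooled sample means to the sides of the rectangle. Thus $Z$ costs $O(|E|^3\ln|E|+|E|^2\Lambda)$ operations. It is evaluated at most $\Lambda$ times, and $|E|\le M^2$. \qed

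\subsection{Auxiliary Lemmas}

Step 4 queries $e$ only while $N_e<(\Lambda+\Lambda^{3/4})w_e$, and it ends with $N_e\ge(\Lambda-\Lambda^{3/4})w_e$ for all $e$. Together with the abandonment rule in Step 3, this shows that the number of queries in Steps 2--5 is always at most
\begin{equation}\label{eq:worst}
c\min\big\{(|E|+T^*(\tilde\theta))\Lambda,\ |E|\Lambda^2\big\}
\end{equation}
for an absolute constant $c$. Call an epoch \emph{clean} if its guess is right and it survives Step 2.

\begin{lemma}\label{lem:clean}
An epoch is clean with probability at least $1-2M^2e^{-h}$. Step 1 makes at most $cMKh$ expected queries. If $n$ is the number of queries in Steps 2--5, then $\E[n;\text{not clean}]\le c$. Here $c$ depends only on $\theta$.
\end{lemma}
\begin{proof}
Let $\gamma=\min\{p-\half,\half-q\}$. By Hoeffding's inequality, a sequence gives a false signal at time $t$ with probability at most $e^{-h}e^{-2t\gamma^2}/(4t^2)$. So it ever gives one with probability at most $e^{-h}$, which proves the first claim. The time $\chi$ of its first true signal satisfies $\Pr(\chi>t)\le e^{-t\gamma^2/2}$ for $t\ge ch$. Thus $\E[\chi]\le ch$ and $\E[\chi^4]\le ch^4$.

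Step 1 makes at most $MK$ comparisons if no signal is false, and at most $M^2$ in any case. Each comparison has conditional expected length at most $ch$. Since $M^4\le e^{h/4}$, the second claim follows.

A right guess that is abandoned in Step 2 contributes at most $|E|^2\sum_t te^{-h-2t\gamma^2}\le c$ to the last expectation. A wrong guess is contradicted by the first true signal of some edge of $E$. By \eqref{eq:worst}, its conditional expected cost is at most
\[
M^2\big(\E[\chi]+c\Lambda^2\Pr(\chi>\sqrt\Lambda)\big)\le cM^2h^4.
\]
A wrong guess has probability at most $M^2e^{-h}$, so this case also contributes at most $c$.
\end{proof}

The epochs are independent. Let $\tau^{(j)}$ be the number of queries in epoch $j$ and $\rho_j$ the probability that it stops, given that it is run. It is run with probability $P_j=\prod_{i<j}(1-\rho_i)$. We have $\E_C[\tau_\delta]=\sum_jP_j\E[\tau^{(j)}]$ and $\sum_jP_j\rho_j\le1$. If $\rho_j\ge7/8$ for all $j\ge j_0$, then $P_j\le8^{j_0-j}$. In that case, for $A_1,A_2\ge0$,
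\begin{equation}\label{eq:sum}
\E[\tau^{(j)}]\le\rho_jA_1+A_2h_j\ \text{ for all }j\quad\Longrightarrow\quad\E_C[\tau_\delta]\le A_1+c(j_0)A_2\ln M.
\end{equation}

\begin{lemma}\label{lem:robust}
For $\gamma\in(0,\frac14)$ there is $c=c(\gamma)$ with the following property. Let $p\in[\half+\gamma,1-\gamma]\cup\{1\}$ and $q\in[\gamma,\half-\gamma]\cup\{0\}$, and write $\mu_e=\mu_e(\emptyset,\theta)$. Let $t>0$ and $0<\eta\le1/c$. Let $N_e,S_e$ be real numbers and $X_e=S_e-N_e\mu_e$, with $X_e=0$ whenever $\mu_e\in\{0,1\}$. Suppose that
\[
N_e\ge tw_e(\theta),\qquad|X_e|\le\eta N_e,\qquad X_=^2\le\eta^2tN_=,\qquad X_{\ne}^2\le\eta^2tN_{\ne}.
\]
Then $\ln\big(\Lik(\emptyset,\theta)/\Lik(J,\theta')\big)\ge(1-c\eta)t$ for all admissible $J$ and all $\theta'\in\Theta^\circ$.
\end{lemma}
\begin{proof}
Split $E$ into at most four nonempty groups $P$, according to class and membership in $J$. On each group, $d(\mu_e,\mu_e(J,\theta'))$ and $g(\mu_e,\mu_e(J,\theta'))$ take constant values $d_P$ and $g_P$. Write $N_P,X_P$ for the sums over $P$. The log-likelihood ratio equals $D+\sum_PX_Pg_P$, where $D=\sum_PN_Pd_P\ge t$ by Lemma~\ref{lem:H}. Groups with $\mu_e\in\{0,1\}$ contribute only to $D$.

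For $\mu\in[\gamma,1-\gamma]$ and $z\in(0,1)$,
\begin{equation}\label{eq:gd}
|g(\mu,z)|\le c\big(\sqrt{d(\mu,z)}+d(\mu,z)\big).
\end{equation}
For $z\in[\gamma/2,1-\gamma/2]$ this follows from Pinsker's inequality. For other $z$ it follows from $d(\mu,z)\ge\gamma^2/2$ and $d(\mu,z)\ge\gamma|\ln\frac z{1-z}|-\ln2$.

We claim that $X_P^2/N_P\le c\eta^2D$ for every group. If $P\subseteq J$, then $d_P\ge2\gamma^2$, so $N_P\le cD$ and the claim holds. Now let $P=\Ein\setminus J$ and $P'=\Ein\cap J$. If $N_P\le N_{P'}$, the claim holds for the same reason. Otherwise $N_P\ge N_=/2$, and
\[
\frac{X_P^2}{N_P}\le\frac{2X_=^2+2X_{P'}^2}{N_P}\le4\eta^2t+2\eta^2N_{P'}\le c\eta^2D.
\]
The group $\Eout\setminus J$ is handled in the same way. Hence $|X_P|\sqrt{d_P}\le c\eta D$. Also $|X_P|d_P\le\eta D$, and \eqref{eq:gd} completes the proof.
\end{proof}

The last lemma shows that the greedy rule in Step 4 brings all residuals to zero at nearly the same time.

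\begin{lemma}\label{lem:land}
Let $B\ge1$ and $\zeta\in(0,1)$. Let $R(t)\in\mathbb R^n$ be adapted to $(\mathcal F_t)$, with $R(0)$ deterministic and $\min_eR_e(0)\ge\zeta\max_eR_e(0)>0$. Let $e_t$ be an $\mathcal F_t$-measurable maximizer of $R_e(t)$, and let $\sigma=\inf\{t:\max_eR_e(t)\le0\}$. Suppose that, for $t<\sigma$ and all $e$,
\[
|R_e(t+1)-R_e(t)|\le B,\qquad\big|\E[R_e(t+1)-R_e(t)\mid\mathcal F_t]+\one\{e=e_t\}\big|\le\frac\zeta{4n}.
\]
Then $\sigma<\infty$ almost surely, and $\E\sum_e|R_e(\sigma)|\le c(n,B,\zeta)$.
\end{lemma}
\begin{proof}
Put $\lambda=1/(2nB^2)$ and $\Phi_t=\lambda^{-1}\ln\sum_e\exp(\lambda R_e(t))$. Then $0\le\Phi_t-\max_eR_e(t)\le\lambda^{-1}\ln n$. The gradient of this smoothed maximum is a probability vector with mass at least $1/n$ on $e_t$, and its Hessian form is at most $\lambda\|\cdot\|_\infty^2$. So before time $\sigma$ the increments of $\Phi$ are bounded by $B$, and their conditional mean is at most
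\[
-\frac1n+\frac1{4n}+\frac{\lambda B^2}2=-\frac1{2n}.
\]
Since $\Phi_t\ge-B$ for $t\le\sigma$, it follows that $\E[\sigma]<\infty$.

Fix $e$ and put $\eta=\zeta/(8nB^2)$. Define
\[
V_t=\exp\big(\eta(\zeta\Phi_t-R_e(t))\big),\qquad W_t=\exp\big(-\eta(1-\zeta)\Phi_t\big).
\]
By Jensen's inequality, $\E[W_{t+1}-W_t\mid\mathcal F_t]\ge\eta(1-\zeta)W_t/(2n)$ for $t<\sigma$. Since $W_t\le\exp(\eta B)$ for $t\le\sigma$, summing gives $\E\sum_{t<\sigma}W_t\le c$.

If $e_t\ne e$, the increment of $\zeta\Phi-R_e$ is bounded by $2B$ and has conditional mean at most $-\zeta/(4n)$. Hoeffding's lemma gives
\[
\E[V_{t+1}\mid\mathcal F_t]\le V_t\exp\big(-\eta\zeta/(4n)+2\eta^2B^2\big)=V_t.
\]
If $e_t=e$, then $R_e(t)\ge\Phi_t-\lambda^{-1}\ln n$, so $V_{t+1}\le cW_t$. Also $V_0\le c$, by the assumption on $R(0)$. Summing and applying Fatou's lemma gives $\E[V_\sigma]\le c$. Finally, $V_\sigma\ge\exp(\eta|R_e(\sigma)|-\eta B)$.
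\end{proof}

In the two remaining proofs we take the true $p$ to be $3/4$ if $a=0$, and the true $q$ to be $1/4$ if $b=0$. This changes neither the observations nor $T^*$ and $\kappa$. We extend each sequence of answers to an infinite i.i.d.\ sequence, and write $\hat\mu_{e,n}$ for the mean of the first $n$ answers on $e$ after Step 1.

\subsection{Proof of Theorem~\ref{thm:first}}\label{app:first}

Constants $c,c_0,c_1$ depend only on $\theta$, and also on $M$ if $\theta\notin\Theta^\circ$. Constants $c_\eta$ may also depend on a small $\eta>0$, chosen at the end.

For parameters near $\theta$, all weights satisfy $w_e\ge c_0>0$. In the interior this is \eqref{eq:order}. On the boundary, $x,y\le c$ and $1\le F\le x\,d(p,q+z)+by\,d(q,q+z)$ for small $z>0$. A small constant $z$ makes the last term at most $\half$, which bounds $x$ from below. The argument for $y$ is symmetric. Thus $c_0|E|\le T^*\le c|E|$, and $|E|\le2MK$ for the true clustering.

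Condition on a right guess. Let $\mathcal A$ be the event that, for each nonempty class and all $n\ge|E|\sqrt\Lambda$, the mean of the first $n$ answers in that class is within $\eta/\sqrt{|E|}$ of its expectation. Let $\mathcal B$ be the event that $|\hat\mu_{e,n}-C_e|\le\eta$ for all $e\in E$ and $n\ge c_0\Lambda$. By \eqref{eq:hoef},
\[
\Pr(\mathcal A^c)\le4e^{-2\eta^2\sqrt\Lambda},\qquad\Pr(\mathcal B^c)\le2M^2e^{-2c_0\eta^2\Lambda}.
\]

\emph{The design is nearly optimal.} Suppose that the epoch is clean, that $\Lambda\ge\eta^{-2}$, and that $\mathcal A$ holds. Each coordinate of $\bar\theta$ and $\tilde\theta$ is then within $2\eta/\sqrt{|E|}$ of the truth, and is exact if the true value is $0$ or $1$. In particular, $\omega(\bar\theta)/2\le\omega(\tilde\theta)\le w_e(\tilde\theta)$.

Write $\tilde\mu_e=\mu_e(\emptyset,\tilde\theta)$. Apply Lemma~\ref{lem:robust} at $\theta$ with $t=1$, $N_e=w_e(\theta)$ and $S_e=N_e\tilde\mu_e$. Its hypotheses hold with $c\eta$ in place of $\eta$, because $\sum_eN_e\le c|E|$. The log-likelihood ratio in that lemma equals
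\[
\sum_ew_e(\theta)\big[d(\tilde\mu_e,\mu_e(J,\theta'))-d(\tilde\mu_e,C_e)\big].
\]
So $\sum_ew_e(\theta)d(\tilde\mu_e,\mu_e(J,\theta'))\ge1-c\eta$ for every alternative, those on the boundary being covered by continuity. By \eqref{eq:Dstar},
\begin{equation}\label{eq:Tclose}
T^*(\tilde\theta)\le(1+c\eta)T^*(\theta)\le c|E|.
\end{equation}

\emph{The test succeeds early.} Call the epoch \emph{long} if $\Lambda\ge c_\eta\ln M$, for a sufficiently large $c_\eta$. Consider a long, clean epoch on $\mathcal A\cap\mathcal B$. By \eqref{eq:Tclose}, it is not abandoned in Step 3.

At iteration $k\ge\Lambda^{3/4}$ of Step 5, put $t=\Lambda-\Lambda^{3/4}+k$. Then $N_e\ge tw_e(\tilde\theta)\ge c_0\Lambda$, so $|X_e|\le3\eta N_e$. By \eqref{eq:worst} and \eqref{eq:Tclose}, $X_=^2/N_=\le9\eta^2N_=/|E|\le c\eta^2t$, and likewise for $\Eout$. So Lemma~\ref{lem:robust} applies at $\tilde\theta$. The largest box contains $\Theta$, so $\ln\pi_{\tilde\theta}\ge-c\ln(M\Lambda)$ everywhere. Hence
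\[
Z\ge(1-c\eta)t-c\ln(M\Lambda).
\]
For a suitable $c_1$, this is at least $\Lambda$ at $k=\lceil c_1\eta\Lambda\rceil\le\lfloor\Lambda\rfloor$.

Before Step 4, each edge receives at most $\Lambda w_e(\tilde\theta)$ queries, apart from $c|E|\sqrt\Lambda$ queries in total. So the epoch stops, and Steps 2--5 use at most
\[
(1+c\eta)\Lambda T^*(\tilde\theta)+c|E|\sqrt\Lambda\le(1+c\eta)T^*\Lambda
\]
queries.

\emph{The other cases.} By \eqref{eq:worst} and \eqref{eq:Tclose}, Steps 2--5 of a clean epoch cost at most $c_\eta|E|\Lambda$ on $\mathcal A$, and at most $c|E|\Lambda^2$ in any case. So $\mathcal A^c$ contributes at most $c_\eta|E|$ to the expectation. In a long epoch, $\mathcal A\setminus\mathcal B$ also contributes at most $c_\eta|E|$. In an epoch that is not long, $\mathcal A$ contributes at most $c_\eta|E|\ln M$. Together with Lemma~\ref{lem:clean}, this gives
\[
\E[\tau^{(j)}]\le\rho_j(1+c\eta)T^*L+c_\eta MKh_j.
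\]
There is $j_0\le c_\eta$ such that every epoch $j\ge j_0$ is long and has $\rho_j\ge7/8$. Choose $\eta$ with $c\eta\le\epsilon$ and apply \eqref{eq:sum}. The bound on the number of operations follows from Proposition~\ref{prop:correct} and $P_j\le8^{j_0-j}$. \qed

\subsection{Proof of Theorem~\ref{thm:second}}\label{app:second}

Write $\theta_0=(p_0,q_0)$ for the true parameter. Let $U$ be a small closed square centred at $\theta_0$ on which the regularity conditions hold. Constants may depend on the instance. We take $\delta$ small, so that $\Lambda$ is large in every epoch. Unless indicated otherwise, $p,q,x,y,r,s,\alpha,\beta,w$ and $H$ are evaluated at $\tilde\theta$.

Condition on a right guess. Let $\sigma$ be the number of queries in Steps 2--4. It is a stopping time, and $\sigma\le c\Lambda^2$ by \eqref{eq:worst}.

\emph{Part 1: a good event.} Let $\mathcal E$ be the event that the epoch is clean and that $|\hat\mu_{e,n}-C_e|\le n^{-1/3}$ for all $e$ and all $n\ge\sqrt\Lambda$. The second requirement fails with probability $O(\Lambda^{-3})$. By Lemma~\ref{lem:clean} and \eqref{eq:worst}, $\mathcal E^c$ contributes $O(1)$ to the expected cost of Steps 2--5. In particular,
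\begin{equation}\label{eq:off}
\E[\sigma;\mathcal E^c]=O(1).
\end{equation}

On $\mathcal E$ we have $\bar\theta=\theta_0+o(1)$ and $\tilde\theta\in U$, and Step 3 does not abandon the epoch. Throughout Step 4, $c_0\Lambda\le N_e\le c\Lambda$, where $c_0=\omega(\theta_0)/4$. Put
\[
\Xi=1+\Lambda\max_e\sup_{n\ge c_0\Lambda}(\hat\mu_{e,n}-C_e)^2.
\]
Then $\E[\Xi]=O(1)$ by \eqref{eq:hoef}, and $\Xi=O(\Lambda^{1/3})$ on $\mathcal E$. The correction $\Delta$ is linear in $(X,\ln\Lambda)$, with coefficients that are bounded on $U$. So on $\mathcal E$, throughout Step 4,
\begin{equation}\label{eq:sizes}
\|\tilde\theta-\theta_0\|\le c\sqrt{\Xi/\Lambda},\qquad\|X\|+\|\Delta\|\le c\sqrt{\Lambda\Xi}=O(\Lambda^{2/3}).
\end{equation}
In particular, the truncation is never active on $\mathcal E$.

\emph{Part 2: the overshoot is bounded.} Fix a history up to the end of Step 3 that is compatible with $\mathcal E$, and run Step 4 from it without truncation. Initially
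\[
R_e=\Lambda\big(w_e(\theta_0)-\omega(\theta_0)/2+o(1)\big),
\]
so the residuals are positive and of comparable size. Their increments are bounded. The increments of $\Delta$ have conditional mean $O(\|\tilde\theta-\theta_0\|)=o(1)$. Hence Lemma~\ref{lem:land} applies. The untruncated run agrees with the real one on $\mathcal E$. So $\Omega=\sum_e|R_e|$, evaluated at time $\sigma$, satisfies $\E[\Omega;\mathcal E]=O(1)$.

\emph{Part 3: the cost of Steps 2--4.} Define
\[
\lambda_1=\alpha g(p,r)/a+\beta g(p,s),\qquad\lambda_2=\alpha g(q,r)+\beta g(q,s)/b.
\]
Summing \eqref{eq:Delta} over each class gives
\[
au\,d(p,r)=\Delta_=d(p,r)+X_=g(p,r),\qquad bv\,d(q,s)=\Delta_{\ne}d(q,s)+X_{\ne}g(q,s).
\]
Multiply the equations \eqref{eq:uv} by $\alpha$ and $\beta$, add them, and use these identities and \eqref{eq:kkt}. The result is
\begin{equation}\label{eq:sumDelta}
\sum_e\Delta_e=\kappa(\tilde\theta)\ln\Lambda-\lambda_1X_=-\lambda_2X_{\ne}.
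\end{equation}

The same coefficients give the gradient of $T^*$ on $U$. If $\alpha>0$, then $F=1$ throughout $U$, so its total derivative in $p$ vanishes. The same holds for $\beta$ and $G$. Adding these two derivatives with weights $\alpha,\beta$ and using \eqref{eq:kkt} gives
\[
\alpha x\,g(p,r)+\beta ax\,g(p,s)+\partial_p(ax+by)=0.
\]
Together with the symmetric identity, this says that $\nabla T^*=-(ax\lambda_1,\,by\lambda_2)$.

Let $Y_e=S_e-N_eC_e$ at time $\sigma$, so that $X_==Y_=+N_=(p_0-p)$. On $\mathcal E$ we have $\|Y\|\le c\sqrt{\Lambda\Xi}$ and $N_==\Lambda ax+O(\sqrt{\Lambda\Xi}+\Omega)$. The analogous statements hold for $\Eout$. Moreover, $\sigma=\Lambda T^*(\tilde\theta)+\sum_e\Delta_e+\Omega$. The functions $\lambda_1,\lambda_2,\kappa$ are Lipschitz on $U$, and $T^*$ is $C^2$ there. So by \eqref{eq:sizes} and \eqref{eq:sumDelta}, on $\mathcal E$,
\begin{align*}
\sigma&=\Lambda\big[T^*(\tilde\theta)+\nabla T^*(\tilde\theta)\cdot(\theta_0-\tilde\theta)\big]+\kappa(\theta_0)\ln\Lambda-\lambda_1(\theta_0)Y_=-\lambda_2(\theta_0)Y_{\ne}+O(\Xi+\Omega)\\
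&=\Lambda T^*(\theta_0)+\kappa(\theta_0)\ln\Lambda-\lambda_1(\theta_0)Y_=-\lambda_2(\theta_0)Y_{\ne}+O(\Xi+\Omega).
\end{align*}
By optional stopping, $\E[Y_e]=0$. Since $|Y_e|\le\sigma$, \eqref{eq:off} gives $\E[Y_e;\mathcal E]=O(1)$. Therefore
\begin{equation}\label{eq:sigma}
\E[\sigma;\mathcal E]=\Pr(\mathcal E)\big(T^*(\theta_0)\Lambda+\kappa(\theta_0)\ln\Lambda\big)+O(1).
\end{equation}

\emph{Part 4: on $\mathcal E$, $Z\ge\Lambda-c\,\Xi$ at time $\sigma$.} Fix an admissible $J$ and $\theta'\in\Theta^\circ$. Write $d_e$ and $g_e$ for the values of $d$ and $g$ at $(\mu_e(\emptyset,\tilde\theta),\mu_e(J,\theta'))$. Since $N_e\ge\Lambda w_e+\Delta_e$,
\[
\ell:=\ln\frac{\Lik(\emptyset,\tilde\theta)}{\Lik(J,\theta')}=\sum_e(N_ed_e+X_eg_e)\ge\Lambda H(J,\theta')+\Upsilon(J,\theta'),\qquad
\Upsilon(J,\theta'):=\sum_e(\Delta_ed_e+X_eg_e).
\]
For a split set $J$, let $\varsigma=\max\{|q'-r|,\ \one\{a>1\}|p'-p|\}$. We have $\partial_z^2d(\mu,z)\ge1$, and $r$ minimizes the first two terms of \eqref{eq:Hsplit} over $q'\le\half$. Hence
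\[
H(J,\theta')\ge F+c_1\varsigma^2
\]
for some $c_1>0$ that is uniform on $U$. Define $\varsigma$ symmetrically for merge sets. Call $(J,\theta')$ \emph{near} if $\varsigma$ is at most a small constant and either $J$ is a split set and $F=1$ on $U$, or $J$ is a merge set and $G=1$ on $U$.

If $(J,\theta')$ is not near, then $H\ge1+c_2$ for a constant $c_2>0$. For minimal $J$ this follows from the last display. For other $J$ it follows from the strict inequality in Lemma~\ref{lem:H}, because $H$ is lower semicontinuous on the compact set $U\times\bar\Theta$. By \eqref{eq:gd} and \eqref{eq:sizes}, $|\Upsilon|\le c\Lambda^{2/3}H$. Since $\ln\pi_{\tilde\theta}\ge-c\ln\Lambda$, we get $\ell+\ln\pi_{\tilde\theta}(\theta')\ge\Lambda$.

Now let $(J,\theta')$ be near. By symmetry, let $J$ be a split set. The definitions \eqref{eq:Delta} and \eqref{eq:uv} give exactly
\[
\Upsilon(J,(p,r))=u\,d(p,r)+\Delta_{\ne}d(q,r)+X_{\ne}g(q,r)=\tfrac{\nu_1}2\ln\Lambda.
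\]
The functions $d_e,g_e$ are Lipschitz in $\theta'$ near $(p,r)$, and they do not depend on $p'$ if $a=1$. So by \eqref{eq:sizes},
\begin{equation}\label{eq:near}
\ell\ge\Lambda+\tfrac{\nu_1}2\ln\Lambda+c_1\Lambda\varsigma^2-c\varsigma\sqrt{\Lambda\Xi}
\ge\Lambda+\tfrac{\nu_1}2\ln\Lambda+\tfrac{c_1}2\Lambda\varsigma^2-c\,\Xi.
\end{equation}

Choose a constant $k_0$ such that the $k$-block of $\tilde\theta$ lies in $U$ for all $k\ge k_0$. Let $k=\max\{k_0,\lceil\varsigma\sqrt\Lambda\rceil\}$, so that $\theta'\in B_{1,k}(\tilde\theta)$. We bound $n_{1,k}(\tilde\theta)$ by counting coordinates on the grid, whose mesh has order $\Lambda^{-1/2}$.
\begin{itemize}
\item The first coordinate has $O(k)$ possible values if $a>1$, and $O(\sqrt\Lambda)$ if $a=1$.
\item Given the first, the second has one possible value if $b=0$. If $b>0$, it has $O(\sqrt\Lambda)$ values when $r=\half$. It has $O(k)$ values when $r<\half$, because $|\partial_qr|$ is then bounded away from zero on $U$.
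\end{itemize}
Thus $n_{1,k}(\tilde\theta)\le ck^2\Lambda^{\nu_1/2}$, and
\[
\ln\pi_{\tilde\theta}(\theta')\ge-\tfrac{\nu_1}2\ln\Lambda-6\ln k-c\ge-\tfrac{\nu_1}2\ln\Lambda-\tfrac{c_1}2\Lambda\varsigma^2-c.
\]
Adding this to \eqref{eq:near} proves the claim.

\emph{Part 5: the cost of Step 5.} Fix a small constant $\eta>0$. Let $k^*$ be the least integer such that, for all $k\ge k^*$ and all $e$, the first $\lceil kw_e\rceil$ answers on $e$ after time $\sigma$ have mean within $\eta$ of $C_e$. Given any history up to time $\sigma$ with $\tilde\theta\in U$, \eqref{eq:hoef} gives $\Pr(k^*>k)\le ce^{-k/c}$.

On $\mathcal E$, for $k\ge k^*$, apply Lemma~\ref{lem:robust} at $\tilde\theta$ to these new answers alone, with $t=k$ and with $c\eta$ in place of $\eta$. They increase every log-likelihood ratio in \eqref{eq:Z} by at least $k/2$. By Part 4, the epoch stops by iteration $\max\{k^*,\lceil c\,\Xi\rceil\}$, provided that this is at most $\Lambda$. Since $\Xi=O(\Lambda^{1/3})$ on $\mathcal E$, the probability that $\mathcal E$ holds and the epoch does not stop is $O(1/\Lambda)$. The expected cost of Step 5 on $\mathcal E$ is $O(\E[k^*+\Xi;\mathcal E])=O(1)$.

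Now remove the conditioning on a right guess. Combine the last two bounds with \eqref{eq:sigma}, Part 1 and Lemma~\ref{lem:clean}, and use $\Lambda=L+h_j$. We obtain
\[
\E[\tau^{(j)}]\le\rho_j\big(T^*(\theta_0)L+\kappa(\theta_0)\ln L\big)+ch_j,\qquad\rho_j\ge7/8\qquad\text{for all }j.
\]
The theorem follows from \eqref{eq:sum}. \qed

\end{document}
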